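# On the probability that a nonsymmetric saddle point matrix allows conjugate gradient iterations

Claude

*Autonomous unpublished manuscript*

**Summary** A real saddle point matrix with negated second block row allows a conjugate gradient (CG) method when it is diagonalizable with positive eigenvalues. The standard sufficient conditions for this require the spectra of the two diagonal blocks to be separated. We ask how likely a real spectrum is when no separation is imposed. Let the diagonal blocks be independent Gaussian orthogonal ensemble matrices of orders $n\ge m$, with $n\ge3$, and let $N=n+m$. For every off-diagonal block $B$, the probability is at most $(N+\|B\|_F)^{cN}e^{-\|B\|_F^2}$. After a polynomially small Gaussian perturbation of $B$, the exponent $-\|B\|_F^2$ is asymptotically exact, provided that $\|B\|_F$ is polynomially bounded and grows faster than $\sqrt N\log^2N$. If $m/\log n\to\infty$, the matrices that allow CG fill the fraction $2^{-(1+o(1))nm/2}$ of a ball around the identity. If $m/n$ is fixed, all but an exponentially small part of them have diagonal blocks with *overlapping* spectra.

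**Key words** saddle point problem – real eigenvalues – conjugate gradient method – indefinite inner product – random matrices

**Mathematics Subject Classification** 65F10, 15B52, 15B57, 60B20

## 1 Introduction

Saddle point systems arise in constrained optimization, in mixed finite element methods, and in many other areas; see [3]. Changing the sign of the second block row of the symmetric system matrix gives

$$\mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\qquad A=A^T\in\mathbb R^{n\times n},\quad C=C^T\in\mathbb R^{m\times m},\quad m\le n. \tag{1.1}$$

With $\mathcal J=I_n\oplus(-I_m)$, the product $\mathcal J\mathcal A$ is symmetric. We say that $\mathcal A$ *allows CG* if it is symmetric and positive definite in some inner product. Equivalently, $\mathcal A$ is diagonalizable with real positive eigenvalues.

Sufficient conditions for $C=0$ were given by Fischer et al. [8] and by Benzi and Simoncini [4]. Liesen and Parlett [13] treated general $C$ by determining when $\mathcal M(\gamma)=\mathcal J(\mathcal A-\gamma I)$ is positive definite. Their condition forces $\lambda_{\min}(A)>\lambda_{\max}(C)$. From the $2\times2$ case they infer that this separation appears to be essential, and they call a real spectrum "most unlikely" when the spectra overlap and $B\neq0$. How unlikely is it? And among the matrices that do allow CG, is separation the rule or the exception?

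To make these questions precise, let $A$ and $C$ be independent matrices from the Gaussian orthogonal ensemble (GOE). Their entries have variance $1$ on the diagonal and $1/2$ off it. A common shift and scaling of $\mathcal A$ does not affect the reality of its spectrum. Let $P(B)$ be the probability that all $N=n+m$ eigenvalues of $\mathcal A$ are real. For $n=m=1$ the discriminant gives $P(B)=\operatorname{erfc}|B|$. For $n\geq 3$ we obtain three results.

1. For every $B$ we have $P(B)\le(N+\|B\|_F)^{cN}e^{-\|B\|_F^2}$ (Theorem 4.2).
2. For Gaussian $B$ with any mean and any common positive entry variance, $\mathbb EP(B)$ equals $\mathbb Ee^{-\|B\|_F^2}$ up to an explicit error factor (Theorem 5.2). In particular, if $m/\log n\to\infty$, the matrices that allow CG fill the fraction $2^{-(1+o(1))nm/2}$ of a ball around the identity.
3. Let $m/n$ be fixed, and condition a standard Gaussian matrix (1.1) on having a real spectrum. Then, with probability exponentially close to one, the spectra of $A$ and $C$ overlap, and the spectrum of $\mathcal A$ follows a sum of two concentric semicircle laws (Theorem 6.1).

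Thus a real spectrum is rare, but the separated case accounts for almost none of the matrices that have one.

The closest earlier result is Edelman's theorem [6] that an *unstructured* real Gaussian matrix has a real spectrum with probability $2^{-N(N-1)/4}$; see also [12]. Krivonogov and Churkin [11] computed the corresponding fraction for real orthogonal Lie algebras. Edelman's proof uses the Schur form. This tool is not available here, because the orthogonal similarities that commute with $\mathcal J$ cannot triangularize a typical matrix (1.1).

For random $\mathcal J$-symmetric matrices, Wojtylak [15] described the typical spectrum when $m=1$, and Feinberg and Riser [7] studied the limiting spectrum of the complex analogue. Exact joint eigenvalue densities for complex symmetric matrices were recently found in [16]. On the deterministic side, Greif, Liesen and Ramme [9] exhibit preconditioned saddle point matrices whose spectrum is real although the known bilinear form is indefinite. We know of no earlier determination of the exponential order of $P(B)$, or of its Gaussian average, for the real matrices (1.1).

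Section 2 sets up coordinates and integration formulas, and Section 3 contains two auxiliary estimates. The upper bound is proved in Section 4 by a second moment argument on the group $O(n,m)$. The lower bound is proved in Section 5 by opening $m$ Jordan blocks. Section 6 describes the typical matrix with real spectrum.

*Notation.* From now on $n\ge3$, $1\le m\le n$, and $k=n-m$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Measures on matrix spaces are induced by the Frobenius norm. The letter $c$ denotes positive absolute constants that may change from line to line. We write $X\lesssim Y$ for $X\le N^{cN}Y$, and $X\simeq Y$ if also $Y\lesssim X$. Finally, $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

## 2 Analysis of the set of matrices with real spectrum

Let $\mathcal S$ be the space of all matrices (1.1). Split $\mathcal A=D+W$ into its symmetric part $D=A\oplus C$ and its skew-symmetric part $W$, so that $\|W\|^2=2\|B\|^2$. Let $\Omega\subset\mathcal S$ be the open set of matrices with $N$ distinct real eigenvalues.

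For fixed $B$, the discriminant of $\mathcal A$ is a polynomial in $D$. It is nonzero for diagonal $D$ with widely spaced entries, so multiple eigenvalues have probability zero. Since $\|D\|^2=\operatorname{tr}\mathcal A^2+2\|B\|^2$,

$$P(B)=e^{-\|B\|^2}V(W),\qquad V(W)=\frac1Z\int 1_\Omega(D+W)\,e^{-\operatorname{tr}(D+W)^2/2}\,dD, \tag{2.1}$$

where $Z=\int e^{-\|D\|^2/2}dD$. Our task is to compare $V(W)$ with $V(0)=1$.

Let $\omega_j$ be the volume of $O(j)$, so that $\omega_0=1$ and $\omega_j=2^{(j-1)/2}|S^{j-1}|\,\omega_{j-1}$. The classical GOE formulas [1] are

$$Z=2^{-N}\omega_n\omega_mZ_nZ_m,\qquad Z_j=\int_{x_1<\dots<x_j}\Delta(x)e^{-\|x\|^2/2}dx=\prod_{i=1}^j\sqrt2\,\Gamma(i/2). \tag{2.2}$$

If the entries of $B$ are independent, centered and Gaussian with variance $1/2$, then $\mathcal A$ is a *standard Gaussian* element of $\mathcal S$. In this case we put $P_{n,m}=\mathbb EP(B)$. It has a simple geometric meaning. In the ball $\{\mathcal A\in\mathcal S:\|\mathcal A-I\|<1\}$ we have $A>0$ and $C>0$, and all eigenvalues have positive real parts. The set $\Omega$ is invariant under shifts and positive scalings. Hence $P_{n,m}$ *is the fraction of this ball that allows CG.*

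### 2.1 Diagonalization

Let $\mathcal G=\{g:g^T\mathcal Jg=\mathcal J\}$ and $\mathcal K=O(n)\times O(m)$. Both groups act on $\mathcal S$ by similarity. We normalize the bi-invariant Haar measures by the Frobenius norm at the identity.

**Lemma 2.1** *For measurable $\varphi\ge0$,*

$$\int_\Omega\varphi\,d\mathcal A=\frac1{2^Nn!\,m!}\int_{\mathbb R^N}|\Delta(x)|\int_{\mathcal G}\varphi\big(g\operatorname{diag}(x)g^{-1}\big)\,dg\,dx. \tag{2.3}$$

*Proof* The eigenvectors of $\mathcal A\in\Omega$ form a $\mathcal J$-orthogonal basis. By the law of inertia, $\mathcal A=g\operatorname{diag}(x)g^{-1}$ for exactly $2^Nn!\,m!$ pairs $(g,x)\in\mathcal G\times\mathbb R^N$.

The Lie algebra of $\mathcal G$ has the orthonormal basis $(e_ie_j^T\pm e_je_i^T)/\sqrt2$, $i<j$, with the plus sign when $i\le n<j$. The commutators of these matrices with $\operatorname{diag}(x)$ are orthogonal, have zero diagonal, and have norms $|x_i-x_j|$. So the Jacobian at $g=I$ is $|\Delta(x)|$. Similarity by $g$ preserves the nondegenerate form $\operatorname{tr}(XY)$ on $\mathcal S$, and hence preserves volume. □

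### 2.2 A neutral basis

For $i\le m$ put $f_i=(e_i+e_{n+i})/\sqrt2$ and $f_i'=\mathcal Jf_i$. The word *triangular* will refer to the orthonormal basis

$$f_1,\dots,f_m,\ e_{m+1},\dots,e_n,\ f_m',\dots,f_1'. \tag{2.4}$$

For $\theta\in\mathbb R^m$, let $a_\theta\in\mathcal G$ multiply $f_i$ by $e^{\theta_i}$ and $f_i'$ by $e^{-\theta_i}$, and fix $e_{m+1},\dots,e_n$. Let $\mathcal S_0$ consist of the matrices

$$\sum_{i\le m}z_i(f_if_i^T+f_i'f_i'^T)+H,$$

where $z\in\mathbb R^m$ and $H$ is symmetric and acts on $\operatorname{span}\{e_{m+1},\dots,e_n\}$. These matrices commute with $a_\theta$.

Let $\mathcal S_+$ be the span of the following $nm$ strictly upper triangular matrices. Each has a *weight* $\alpha$, meaning that similarity by $a_\theta$ multiplies it by $e^\alpha$.

| matrix | weight $\alpha$ | range |
|---|---|---|
| $f_if_j^T+f_j'f_i'^T$ | $\theta_i-\theta_j$ | $i<j\le m$ |
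| $f_if_j'^T+f_jf_i'^T$ | $\theta_i+\theta_j$ | $i<j\le m$ |
| $f_ie_l^T+e_lf_i'^T$ | $\theta_i$ | $i\le m<l\le n$ |
| $f_if_i'^T$ | $2\theta_i$ | $i\le m$ |

Normalize these matrices and call them $E_\alpha$, counting weights with multiplicity. Every $\mathcal A\in\mathcal S$ has the orthogonal expansion

$$\mathcal A=\mathcal A_0+\sum_\alpha D_\alpha\frac{E_\alpha+E_\alpha^T}{\sqrt2}+\sum_\alpha W_\alpha\frac{E_\alpha-E_\alpha^T}{\sqrt2},\qquad \mathcal A_0\in\mathcal S_0 .$$

The skew-symmetric part $W'$ of $a_\theta\mathcal Aa_\theta^{-1}$ has the coordinates

$$W'_\alpha=W_\alpha\cosh\alpha+D_\alpha\sinh\alpha. \tag{2.5}$$

Replacing plus by minus in the first three rows of the table gives a basis, with the same weights, of a nilpotent subalgebra $\mathfrak n$ of the Lie algebra of $\mathcal G$. We use two classical integration formulas [10, Chapter I, §5]. If $\varphi\ge0$ is invariant under left and right multiplication by $\mathcal K$, then

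$$\int_{\mathcal G}\varphi\,dg=2^{-m/2}\frac{(\omega_n\omega_m)^2}{\omega_k}\int_{\theta_1>\dots>\theta_m>0}\varphi(a_\theta)\prod_\alpha{}'\sinh\alpha\;d\theta, \tag{2.6}$$

where the prime omits the weights $2\theta_i$. For any $\varphi\ge0$,

$$\int_{\mathcal G}\varphi\,dg=2^{m-nm/2}\int_{\mathcal K}\int_{\mathfrak n}\int_{\mathbb R^m}\varphi(Qe^Ya_\theta)\,d\theta\,dY\,dQ. \tag{2.7}$$

The constants matter for us, so we note where they come from. In both formulas, $\|\log a_\theta\|=\sqrt2\|\theta\|$ contributes $2^{m/2}$. In (2.6), $\mathcal K$ has volume $\omega_n\omega_m$, and the centralizer in $\mathcal K$ of the $a_\theta$ has volume $2^m\omega_k$. In (2.7), $\dim\mathfrak n=nm-m$, and the symmetric part of $Y\in\mathfrak n$ has norm $\|Y\|/\sqrt2$.

## 3 Two auxiliary estimates

### 3.1 Integration over a symmetric block

Let $h:\mathbb R\to[0,1]$ be measurable, and let $t_j(h)$ be the infimum of $\int|q|h\,dx$ over all real monic polynomials $q$ of degree $j$. For a square matrix $X$, put $h[X]=\prod_ih(x_i)$ if its eigenvalues $x_i$ are real and distinct, and $h[X]=0$ otherwise.

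The following bound does not depend on the matrix into which the block is embedded. For $k=1$, the idea is the one behind Boole's change of variables [5].

**Lemma 3.1** *For all integers $k,r\ge0$ and every real matrix $X$ of order $k+r$,*

$$\int h[X+(H\oplus0_r)]\,dH\le2^{-k}\omega_k\prod_{j=0}^{k-1}t_j(h),$$

*where $H$ ranges over the symmetric matrices of order $k$.*

*Proof* We use induction on $k$. For $k=0$ the claim is $h[X]\le1$. Let $k\ge1$, partition $X$ conformally, and put

$$\chi_0(x)=\det(xI-X_{22}),\qquad F(x)=xI-X_{11}-X_{12}(xI-X_{22})^{-1}X_{21}.$$

The characteristic polynomial of $M=X+(H\oplus0)$ is $\chi=\chi_0\phi$, where $\phi(x)=\det(F(x)-H)$.

Suppose that $\chi$ has distinct real zeros $x_i$, and let $q$ be monic of degree $k-1$. Comparing leading coefficients in the Lagrange interpolation formula for $q\chi_0$ gives $\sum_iq(x_i)\chi_0(x_i)/\chi'(x_i)=1$. Therefore

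$$1\le\sum_{i:\ \chi_0(x_i)\ne0}\frac{|q(x_i)|}{|\phi'(x_i)|}. \tag{3.1}$$

Now take $x$ with $\chi_0(x)\ne0$, a unit vector $v$, and a symmetric operator $H'$ on $v^\perp$. There is exactly one symmetric $H$ with $Hv=F(x)v$ whose compression to $v^\perp$ is $H'$. Each term in (3.1) corresponds to exactly two such triples $(x,\pm v,H')$.

To compute the Jacobian of $(x,v,H')\mapsto H$, rotate so that $v=e_1$. Then

$$(dH)e_1=F'(x)e_1\,dx+(F(x)-H)\,dv,\qquad dv\perp e_1 .$$

The first column of $F(x)-H$ is zero, so this linear map of $(dx,dv)$ has determinant $\phi'(x)$. The trailing block of $dH$ is $dH'$ plus terms in $dv$. Each off-diagonal entry counts twice in the Frobenius norm, so the Jacobian is $2^{(k-1)/2}|\phi'(x)|$. Multiplying (3.1) by $h[M]$ and integrating, we obtain

$$\int h[M]\,dH\le\tfrac12\,2^{(k-1)/2}\int|q(x)|\,h[M]\,dH'\,dv\,dx .$$

For $v=e_1$, the eigenvector of $M$ for $x$ is $e_1+w$, where

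$$w=\begin{bmatrix}0\\(xI-X_{22})^{-1}X_{21}e_1\end{bmatrix}.$$

Similarity by $I+we_1^T$ deflates $x$. The trailing block of the result has the form $X'+(H'\oplus0)$. Here $X'$ does not depend on $H'$, because neither $w$ nor the first row of $M$ does. Thus $h[M]\le h(x)\,h[X'+(H'\oplus0)]$. The induction hypothesis, the recursion for $\omega_k$, and minimization over $q$ complete the proof. □

### 3.2 Semicircle laws and weighted polynomials

We need some standard facts on logarithmic potentials; cf. [14]. For $t\ge0$ let $\mu_t$ be the measure with density $\pi^{-1}\sqrt{(2t-x^2)_+}$. It has mass $t$ and increases with $t$.

The derivative $\partial_t\mu_t$ is the arcsine law on $[-\sqrt{2t},\sqrt{2t}]$. Its potential is $\frac12\log(t/2)+g_t(x)$, where $g_t(x)=\operatorname{arcosh}\max\{1,|x|/\sqrt{2t}\}$. Since $\int_0^\infty g_s(x)\,ds=x^2/2$,

$$\int\log|x-y|\,d\mu_t(y)=\frac{x^2}2+\ell_t-U_t(x),\qquad \ell_t=\frac t2\log\frac t{2e},\quad U_t=\int_t^\infty g_s\,ds, \tag{3.2}$$

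with $\ell_0=0$. The function $U_t$ is nonincreasing in $t$, vanishes on the support of $\mu_t$, and satisfies

$$\tfrac12(|x|-\sqrt{2t})_+^2\le U_t(x)\le\tfrac12x^2 .$$

Stirling's formula and (2.2) give, for integers $t\le N$,

$$\log Z_t=\sum_{i<t}\ell_i+O(N)=\tfrac12t\ell_t-\tfrac18t^2+O(N\log N). \tag{3.3}$$

We split the Gaussian weight as $e^{-x^2}=h_1(x)h_2(x)$, where

$$h_1=e^{-U_m},\qquad h_2=e^{-x^2+U_m}.$$

Both factors take values in $[0,1]$.

**Lemma 3.2** *(1) We have $\prod_{j<k}t_j(h_1)\prod_{j<N}t_j(h_2)\lesssim(Z_nZ_m)^2$.*

*(2) There is a set $\mathcal C\subset\mathbb R^m\times\mathbb R^k$ of volume $(2\sqrt n)^{-n}$ with the following properties. The $n$ entries of each $(z,y)\in\mathcal C$ lie in $[-\sqrt{2n},\sqrt{2n}]$, are at least $n^{-1/2}$ apart, and satisfy*

$$|\Delta(z,y)\Delta(z)|\,e^{-\|z\|^2-\|y\|^2/2}\gtrsim Z_nZ_m .$$

*Proof* Let $\mu$ be a measure of integer mass $t$ on $[-\sqrt{2N},\sqrt{2N}]$ with density at most $\sqrt N$. Suppose that the counting function of points $x_1,\dots,x_t$ in this interval differs from the distribution function of $\mu$ by at most $2$. Integration by parts shows that $|\sum_i\phi(x_i)-\int\phi\,d\mu|$ is at most twice the total variation of $\phi$ on the interval.

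The function $y\mapsto\log|x-y+\mathrm i/N|$ has variation $O(\log N)$ there. It exceeds $\log|x-y|$ by a nonnegative function with integral $\pi/N$. Hence, uniformly in $x\in\mathbb R$,

$$\sum_i\log|x-x_i+\mathrm i/N|=\int\log|x-y|\,d\mu(y)+O(\log N). \tag{3.4}$$

(1) Placing the zeros of $q$ at the integer quantiles of $\mu$ gives $|q(x)|\le N^c\exp\int\log|x-y|\,d\mu(y)$. Note also that $\int e^{-U_t}dx\le N^c$ for $t\le N$.

For $h_1$ take $\mu=\mu_{m+j}-\mu_m$. By (3.2),

$$t_j(h_1)\le N^ce^{\ell_{m+j}-\ell_m}.$$

For $h_2$ take $\mu=\mu_r+\mu_{j-r}$ with $r=\min\{\lfloor j/2\rfloor,m\}$. Since $U_m\le U_r$,

$$t_j(h_2)\le N^ce^{\ell_r+\ell_{j-r}}.$$

The sum of all these exponents is $2\sum_{i<n}\ell_i+2\sum_{i<m}\ell_i+\ell_m$, and (3.3) applies.

(2) Let $F_t$ be the distribution function of $\mu_t$. Define $x_0^*<\dots<x_n^*$ in the support of $\mu_n$ by $F_n(x_i^*)=i$. Consecutive points are at least $\pi/\sqrt{2n}>2/\sqrt n$ apart.

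Mark the index $i$ if $\lfloor F_m(x_i^*)\rfloor>\lfloor F_m(x_{i-1}^*)\rfloor$. Because $\mu_m\le\mu_n$, exactly $m$ indices are marked. Let each $x_i$, $1\le i\le n$, range over $[x_i^*-\frac1{2\sqrt n},x_i^*]$. Call the marked points $z$ and the others $y$. This defines $\mathcal C$.

The full configuration satisfies the above hypothesis for $\mu_n$, and the marked one satisfies it for $\mu_m$. Consider either configuration, with $t=n$ or $t=m$. Evaluate (3.4) at each of its points. By the separation, deleting the diagonal term and the shift $\mathrm i/N$ changes the sum by $O(\log N)$. Hence

$$\log|\Delta(x)|-\tfrac12\|x\|^2=\tfrac12t\ell_t-\tfrac14\sum_ix_i^2-\tfrac12\sum_iU_t(x_i)+O(N\log N).$$

The variation bound gives $\sum_i x_i^2=t^2/2+O(N)$ and $\sum_i U_t(x_i)=O(N)$. By (3.3), the right hand side is $\log Z_t+O(N\log N)$. Adding the two cases proves the claim. □

## 4 An upper bound

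### 4.1 A second moment inequality

The inner integral in (2.3) is hard to evaluate. We estimate its square instead, by unfolding one of the two group integrations. After the substitution (2.5), almost all Jacobian factors cancel.

Let $p$ be a $\mathcal K$-invariant probability density for $W$, and let $W$ and $W'$ be independent with this density. Let $S_\theta$ be the symmetric matrix in $\mathcal S$ that is orthogonal to $\mathcal S_0$ and has the coordinates

$$(S_\theta)_\alpha=\frac{W'_\alpha-W_\alpha\cosh\alpha}{\sinh\alpha}. \tag{4.1}$$

Let $\Pi$ be the probability measure on $\mathbb R^N$ with density proportional to $|\Delta(x)|\prod_ih_2(x_i)$.

**Lemma 4.1** *Let $R\ge N$, let $\mathcal E$ be an open $\mathcal K$-invariant subset of $\{D:\|D\|<R\}$, and let $\mathcal X\subset\mathbb R^N$ be a permutation invariant Borel set. Write $x$ for the vector of eigenvalues of $\mathcal A$. Then*

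$$\left(\frac1Z\int_\Omega1_{\mathcal X}(x)\,1_{\mathcal E}(D)\,e^{-\|x\|^2/2}p(W)\,d\mathcal A\right)^2\le R^{cN}\,\Pi(\mathcal X)\,\Xi,$$

*where*

$$\Xi=\int_{\theta_1>\dots>\theta_m>0}\mathbb P\{S_\theta\in\mathcal E+\mathcal S_0\}\prod_{i=1}^m\frac{d\theta_i}{\sinh2\theta_i}.$$

*Proof* Put $\varphi(\mathcal A)=1_{\mathcal E}(D)p(W)$ and $\psi(x)=\int_{\mathcal G}\varphi(g\operatorname{diag}(x)g^{-1})\,dg$. By (2.3) and the Cauchy–Schwarz inequality, the square of the integral over $\Omega$ is at most $I_1I_2$, where

$$I_1=\frac1{2^Nn!\,m!}\int|\Delta|\,\psi^2\prod_ih_1(x_i)\,dx,\qquad I_2=\int_{\mathcal X}|\Delta|\prod_ih_2(x_i)\,dx .$$

We have $\Delta(x)=\det[q_{j-1}(x_i)]$ for any monic polynomials $q_j$ of degree $j$. Expanding this determinant gives

$$I_2\le\Pi(\mathcal X)\,N!\prod_{j<N}t_j(h_2). \tag{4.2}$$

Reading (2.3) backwards for one of the two factors $\psi$ gives

$$I_1=\int_{\mathcal G}\int_{\mathcal S}h_1[\mathcal A]\,\varphi(\mathcal A)\,\varphi(g\mathcal Ag^{-1})\,d\mathcal A\,dg .$$

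The inner integral is invariant under multiplication of $g$ by $\mathcal K$ on either side, so (2.6) applies.

For $g=a_\theta$ bound the last factor by $p(W')$, and replace the variables $D_\alpha$ by the $W'_\alpha$ from (2.5). This produces the factor $\prod_\alpha(\sinh\alpha)^{-1}$. It cancels the product in (2.6), leaving only the weights $2\theta_i$. Thus

$$I_1\le\frac{(\omega_n\omega_m)^2}{\omega_k}\int_{\theta_1>\dots>\theta_m>0}\mathbb E\int_{\mathcal S_0}1_{\mathcal E}(\mathcal A_0+S_\theta)\,h_1[\mathcal A_0+S_\theta+W]\,d\mathcal A_0\prod_i\frac{d\theta_i}{\sinh2\theta_i}.$$

The indicator vanishes unless $S_\theta\in\mathcal E+\mathcal S_0$ and all $|z_i|\le R$. For fixed $z$, $W$ and $W'$, Lemma 3.1 with $r=2m$ bounds the integral over the block $H$ of $\mathcal A_0$. Therefore

$$I_1\le(\omega_n\omega_m)^2(3R)^m\,\Xi\prod_{j<k}t_j(h_1).$$

Combining this with (4.2), Lemma 3.2(1) and (2.2) completes the proof. □

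### 4.2 The bound for a given off-diagonal block

**Theorem 4.2** *Let $A$ and $C$ be independent GOE matrices of orders $n\ge3$ and $m\le n$. For every $B\in\mathbb R^{m\times n}$,*

$$P(B)\le(N+\|B\|_F)^{cN}\,e^{-\|B\|_F^2}.$$

*Proof* We may assume that $\|B\|\ge1$. Put $R=N+2\|B\|+2$, and let $V_R$ be the integral $V$ in (2.1) restricted to $\|D\|<R$. Since $\mathbb E\|D\|\le N$, Gaussian concentration gives

$$\mathbb P\{\|D\|\ge R\}\le e^{-(R-N)^2/2}\le e^{-\|B\|^2}.$$

It therefore suffices to prove that $V_R\le R^{cN}$ at the given matrix.

The function $V_R$ is $\mathcal K$-invariant. It is also lower semicontinuous, by Fatou's lemma and the openness of $\Omega$. So it is enough to bound $\int V_R\,p\,dW$ uniformly over invariant densities $p$ supported in small neighborhoods of the $\mathcal K$-orbit of the given matrix. We apply Lemma 4.1 with $\mathcal X=\mathbb R^N$ and $\mathcal E=\{\|D\|<R\}$. It remains to show that $\Xi\le R^{cN}$.

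Let $\beta_i$ and $\beta_i'$ be the coordinates of $W$ and $W'$ for the weight $2\theta_i$. Then $|\beta_i|\le R$. If $S_\theta\in\mathcal E+\mathcal S_0$, then $\|S_\theta\|<R$, and (4.1) yields

$$|\beta_i'-\beta_i|\le R\sinh2\theta_i+R(\cosh2\theta_i-1)\le2R\sinh2\theta_i .$$

For $\varepsilon>0$,

$$\int_{\sinh2\theta\ge\varepsilon}\frac{d\theta}{\sinh2\theta}\le\tfrac12\log(1+2/\varepsilon)\le m\,(2/\varepsilon)^{1/(2m)} .$$

By Fubini's theorem and Hölder's inequality,

$$\Xi\le m^m(4R)^{1/2}\max_i\mathbb E|\beta_i'-\beta_i|^{-1/2}.$$

Let $B'$ be the off-diagonal block of $W'$. We have $\beta_i'=-\sqrt2B'_{ii}$. By invariance, this is distributed as $\sqrt2\,u^TB'v$, where $u\in S^{m-1}$ and $v\in S^{n-1}$ are uniform and $u,v,B'$ are independent.

Since $n\ge3$, a coordinate of $v$ has density at most $\sqrt n$. Conditionally on $u$, $B'$ and $W$, the last expectation is therefore at most $N^c\|B'^Tu\|^{-1/2}$. Finally, $\|B'^Tu\|\ge\|B'\|_2|u^Tu_0|$ for a leading left singular vector $u_0$. Here $\|B'\|_2\ge1/(2\sqrt m)$ and $\mathbb E|u^Tu_0|^{-1/2}\le N^c$. Hence $\Xi\le R^{cN}$. □

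## 5 A matching lower bound

We now show that enough of $\Omega$ lies close to the triangular matrices with $m$ Jordan blocks of order two. This is a structured substitute for the Schur form used in [6].

For $(z,y)\in\mathcal C$, let $\Lambda\in\mathcal S_0$ be given by $z$ and $H=\operatorname{diag}(y)$. For $Y\in\mathfrak n$ and $\kappa\in\mathbb R^m$, define $T\in\mathcal S_+$ by

$$\Lambda+T=e^Y\Big(\Lambda+\sum_i\kappa_if_if_i'^T\Big)e^{-Y}. \tag{5.1}$$

**Lemma 5.1** *The map $(Y,\kappa)\mapsto T$ is a diffeomorphism onto $\mathcal S_+$ with constant Jacobian*

$$J=\Delta(z)^2\prod_{i,l}|z_i-y_l| .$$

*If the entries of $T$ in the basis (2.4) have modulus at most $\beta$, then for all $i$,*

$$\|e^Yf_i'\|\le L,\quad|\kappa_i|\le L,\qquad\text{where }L=N^c\exp(c\beta\sqrt n\log N).$$

*Proof* The part of $T$ that is linear in $(Y,\kappa)$ is $[Y,\Lambda]+\sum_i\kappa_if_if_i'^T$. Up to sign, it multiplies the coordinates in the four rows of the table by $z_i-z_j$, $z_i-z_j$, $z_i-y_l$ and $1$, respectively.

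Order the coordinates by the values of their weights at $\theta=(m,\dots,1)$. These values are positive, and weights add under multiplication. So the nonlinear terms in each coordinate of $T$ involve only earlier coordinates. This proves the first claim.

Put $\xi=e^Yf_i$ and $\xi'=e^Yf_i'$. The spectral projector of $\Lambda+T$ for the eigenvalue $z_i$ is

$$\mathcal P=(\xi\xi'^T+\xi'\xi^T)\mathcal J .$$

Hence $\|\mathcal P\|_2\ge\|\xi\|\|\xi'\|$. Also $\|\xi\|\ge1$, because $e^Y$ is unit triangular. Thus $\|\xi'\|\le\|\mathcal P\|_2$.

Let $|\zeta-z_i|=\rho=1/(2\sqrt n)$. Expanding the triangular resolvent as a sum over increasing paths bounds every entry of $(\zeta I-\Lambda-T)^{-1}$ by

$$\frac1\rho\prod_{j=1}^N\Big(1+\frac\beta{|\zeta-\Lambda_{jj}|}\Big)\le\frac1\rho\exp(c\beta\sqrt n\log N).$$

Here we used that each diagonal value occurs at most twice and that distinct values are at least $2\rho$ apart. The Cauchy integral for $\mathcal P$ now bounds $\|\xi'\|$.

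Finally, $(\Lambda+T-z_iI)\xi'=\kappa_i\xi$ gives $|\kappa_i|\le cN(1+\beta)\|\xi'\|$. □

**Theorem 5.2** *Let $A$ and $C$ be as in Theorem 4.2. Let $B=B_0+\sigma G$, where $B_0$ is arbitrary, $\sigma>0$, and $G$ has independent standard normal entries. Put $b^2=\mathbb E\|B\|_F^2$. Then*

$$\left|\log\mathbb EP(B)+\frac{\|B_0\|_F^2}{1+2\sigma^2}+\frac{nm}2\log(1+2\sigma^2)\right|\le c\Big(N\log(N+b+\sigma^{-1})+b\sqrt m\,\log^2N\Big).$$

*Proof* Completing the square in (2.1) gives

$$\mathbb EP(B)=(1+2\sigma^2)^{-nm/2}\,e^{-\|B_0\|^2/(1+2\sigma^2)}\int V(W)p(W)\,dW. \tag{5.2}$$

Here $p$ is the density of $W$ when the off-diagonal block is $B_1+\sigma_1G$, with

$$B_1=\frac{B_0}{1+2\sigma^2},\qquad\sigma_1^2=\frac{\sigma^2}{1+2\sigma^2}.$$

Let $W_1$ be the mean of $p$. By Theorem 4.2 and Gaussian moment bounds,

$$\int Vp\,dW\le\mathbb E(N+b+\|G\|)^{cN}\le(N+b)^{cN}.$$

It remains to bound this integral from below.

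*Step 1: change of variables.* Use (2.3) with $x=(z+\delta,\,y,\,z-\delta)$, restricted to $(z,y)\in\mathcal C$, and write $g=Qe^Ya_\theta$ as in (2.7). Then

$$a_\theta\operatorname{diag}(x)a_\theta^{-1}=\Lambda+\sum_i\kappa_if_if_i'^T+\sum_is_if_i'f_i^T,\qquad\kappa_i=\delta_ie^{2\theta_i},\quad s_i=\delta_ie^{-2\theta_i}.$$

The pair $(\kappa_i,s_i)$ ranges over $\kappa_is_i>0$, and $d\kappa_i\,ds_i=4|\delta_i|\,d\delta_i\,d\theta_i$. With $T$ from (5.1),

$$\mathcal A=Q(\Lambda+T+F)Q^T,\qquad F=\sum_is_i\,(e^Yf_i')(e^Yf_i')^T\mathcal J .$$

Write $|\Delta(x)|=\widetilde\Delta\prod_i2|\delta_i|$. At $\delta=0$ we have $\widetilde\Delta=J\,|\Delta(z,y)\Delta(z)|$. Lemma 5.1 now gives

$$Z\int Vp\,dW\gtrsim2^{-nm/2}\int\frac{\widetilde\Delta}J\,e^{-\|z\|^2-\|\delta\|^2-\|y\|^2/2}\,p(\widetilde W+\widetilde F)\,ds\,dT\,dQ\,dz\,dy. \tag{5.3}$$

Here $\widetilde W$ and $\widetilde F$ are the skew-symmetric parts of $QTQ^T$ and $QFQ^T$, and $\delta_i^2=\kappa_is_i$. For fixed $Q$, the map $T\mapsto\widetilde W$ is a linear bijection with $2^{-nm/2}dT=d\widetilde W$.

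*Step 2: a good set of pairs $(Q,\widetilde W)$.* Let $Q$ be uniform on $\mathcal K$, and let $\widetilde W$ be independent of $Q$ with density $p$ and off-diagonal block $\widetilde B$. Call the pair *good* if

$$\|\widetilde W-W_1\|\le3N\sigma_1\qquad\text{and all entries of }T\text{ have modulus at most }\beta=\frac{cb\log N}{\sqrt{nm}} .$$

We claim that this has probability at least $1/2$. By Markov's inequality, $\|\widetilde W-W_1\|\le3N\sigma_1$ and $\|\widetilde B\|\le3b$ hold together with probability at least $3/4$.

The entries of $T$ are bounded by twice the largest entry of the off-diagonal block of $Q^T\widetilde WQ$. Given $\widetilde B$, each entry of that block is distributed as $u^T\widetilde Bv$, with independent uniform unit vectors $u$ and $v$.

For $q\ge2$, a coordinate of a uniform unit vector in $\mathbb R^j$ has $L^q$ norm at most $\sqrt{q/j}$. Apply this to $u$, and then to $v$ using Minkowski's inequality over the rows of $\widetilde B$. It follows that $u^T\widetilde Bv$ has $L^q$ norm at most $q\|\widetilde B\|/\sqrt{nm}$. Markov's inequality with $q=4\log N$ and a union bound prove the claim.

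*Step 3: opening the Jordan blocks.* Restrict (5.3) to good pairs and to

$$|s_i|\le s_*=\sigma_1N^{-8}L^{-2}.$$

For almost every $T$, the admissible vectors $s$ form a cube of volume $s_*^m$. Lemma 5.1 gives $\|F\|\le\sigma_1N^{-7}$ and $|\delta_i|\le N^{-4}$.

Consequently $p(\widetilde W+\widetilde F)\ge c\,p(\widetilde W)$. Each of the fewer than $N^2$ factors of $\widetilde\Delta$ differs from its value at $\delta=0$ by a relative amount of at most $2N^{-4}\sqrt n$. So $\widetilde\Delta e^{-\|\delta\|^2}$ is at least a constant times its value at $\delta=0$.

Lemma 3.2(2) and (2.2) now yield

$$Z\int Vp\,dW\gtrsim s_*^m\,\omega_n\omega_mZ_nZ_m\simeq s_*^mZ .$$

Since $1/\sigma_1\le2+1/\sigma$, we have

$$m\log(1/s_*)\le c\,m\log(N+\sigma^{-1})+c\,b\sqrt m\log^2N .$$

Together with (5.2), this proves the theorem. □

**Corollary 5.3** *(1) Fix $q\ge1$ and let $N\to\infty$. If $\sigma=N^{-q}$, $\|B_0\|_F\le N^q$, and $\|B_0\|_F/(\sqrt N\log^2N)\to\infty$, then*

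$$\log\mathbb EP(B_0+\sigma G)=-(1+o(1))\,\|B_0\|_F^2 .$$

*(2) For $n\ge3$ and $1\le m\le n$,*

$$\log P_{n,m}=-\frac{nm}2\log2+O\big(n\log n+m\sqrt n\log^2n\big).$$

*In particular, $P_{n,m}=2^{-(1+o(1))nm/2}$ if $n\to\infty$ and $m/\log n\to\infty$.*

*Proof* In (1), $nm\sigma^2\le1$ and $b\le\|B_0\|+1$, so the error in Theorem 5.2 is $o(\|B_0\|^2)$. For (2), take $B_0=0$ and $\sigma^2=1/2$. □

**Remark 5.4** The sufficient conditions in [13, Section 3] are expressed through $\|B\|_2$. In the range of Corollary 5.3(1), the leading exponent depends on $B_0$ only through its Frobenius norm, whatever its rank. In Edelman's formula each pair of indices costs a factor $2^{-1/2}$. Part (2) says that, to leading order, the same factor is paid here for each of the $nm$ pairs on which $\mathcal J$ has opposite signs.

## 6 The typical matrix with real spectrum

**Theorem 6.1** *Let $\mathcal A$ be a standard Gaussian element of $\mathcal S$, and let $N\to\infty$ with $\tau=m/N\in(0,1/2]$ fixed. Let $\varepsilon>0$, and let $\mathcal U$ be a weak neighborhood of the probability measure $\mu_{1-\tau}+\mu_\tau$. There is an $\eta>0$ such that, for large $N$ and conditionally on $\mathcal A$ having a real spectrum, the following hold with probability at least $1-e^{-\eta N^2}$:*

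1. *The intervals $[\lambda_{\min}(A),\lambda_{\max}(A)]$ and $[\lambda_{\min}(C),\lambda_{\max}(C)]$ intersect. In particular, $\mathcal M(\gamma)$ is not positive definite for any $\gamma$.*
2. *The empirical eigenvalue distribution of $\mathcal A/\sqrt N$ lies in $\mathcal U$.*
3. *$\big|\|B\|_F^2-nm/4\big|\le\varepsilon nm$.*

*Proof* By Corollary 5.3, $P_{n,m}\ge2^{-nm/2}e^{-o(N^2)}$. It therefore suffices to bound the intersection of $\Omega$ with each exceptional event by $2^{-nm/2}e^{-\eta N^2}$. The value of $\eta>0$ may decrease during the proof. We may discard the event $\|D\|\ge R=3N$, whose probability is at most $e^{-2N^2}$.

The density of $\mathcal A$ is

$$2^{-nm/2}Z^{-1}e^{-\operatorname{tr}\mathcal A^2/2}\,p(W),\qquad p(W)=\pi^{-nm/2}e^{-\|W\|^2}.$$

For this $p$, the coordinates (4.1) are independent centered Gaussians with variances

$$\frac{1+\cosh^2\alpha}{2\sinh^2\alpha}=\frac12+\frac1{\sinh^2\alpha}. \tag{6.1}$$

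The coordinates with weights $2\theta_i$ alone show that

$$\mathbb P\{S_\theta\in\mathcal E+\mathcal S_0\}\le\prod_iR\sinh2\theta_i .$$

We bound the square root of this probability in this way, and the other square root by its supremum over $\theta$. Since $\int_0^\infty(\sinh2\theta)^{-1/2}d\theta<\infty$, Lemma 4.1 gives

$$\mathbb P\{\mathcal A\in\Omega,\ x\in\mathcal X,\ D\in\mathcal E\}\lesssim2^{-nm/2}\,\Pi(\mathcal X)^{1/2}\sup_\theta\mathbb P\{S_\theta\in\mathcal E+\mathcal S_0\}^{1/4}. \tag{6.2}$$

(1) By the symmetry $\mathcal A\mapsto-\mathcal A$, it suffices to consider

$$\mathcal E=\{D:\ \|D\|<3N,\ \lambda_{\min}(A)>\lambda_{\max}(C)\}.$$

Let $Y=A_{11}-C$, where $A_{11}$ is the leading block of $A$ of order $m$. On $\mathcal E$ we have $Y>0$ and $\|Y\|<5N$. Adding an element of $\mathcal S_0$ to $D$ does not change $Y$.

For $D=S_\theta$, the entry $Y_{ij}$ is the coordinate of weight $\theta_i+\theta_j$, multiplied by $\sqrt2$ if $i=j$. Put $r=\lceil m/2\rceil$, and let $\theta_*>0$ be a constant to be chosen. One of the following two cases occurs.

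Suppose first that at least $r$ of the $\theta_i$ are at most $\theta_*$. The corresponding principal submatrix of order $r$ has $q=r(r+1)/2$ independent entries. By (6.1), each has density at most $\sinh2\theta_*$. A ball of radius $5N$ in $\mathbb R^q$ has volume at most $(c/\tau)^q$. Choosing $\theta_*=\theta_*(\tau)$ small gives $\mathbb P\{\|Y\|<5N\}\le e^{-q}$.

Suppose next that at least $r$ of the $\theta_i$ exceed $\theta_*$. Let $Y'$ be the corresponding principal submatrix of order $r$. By (6.1), it is a GOE matrix plus an independent centered Gaussian matrix, and its entry variances are bounded in terms of $\tau$. Put

$$\Phi(Y')=\|Y'\|_*-\operatorname{tr}Y',$$

where $\|\cdot\|_*$ is the nuclear norm. This function is convex and $2\sqrt r$-Lipschitz, and it vanishes when $Y'>0$. Jensen's inequality and the semicircle law give $\mathbb E\Phi(Y')\ge cr^{3/2}$ for large $r$. By Gaussian concentration, $\mathbb P\{Y'>0\}\le e^{-\eta N^2}$.

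In both cases the last probability in (6.2) is at most $e^{-\eta N^2}$, uniformly in $\theta$.

(2) Under $\Pi$, the vector $\xi=x/\sqrt N$ has density proportional to

$$|\Delta(\xi)|\exp\Big(-N\sum_i\Psi(\xi_i)\Big),\qquad\Psi(\xi)=\xi^2-U_\tau(\xi).$$

The potential $\Psi$ is continuous and at least $\xi^2/2$. For such a potential, the empirical measure satisfies a large deviation principle at speed $N^2$ with a good rate function [2], [1, Theorem 2.6.1 and Lemma 2.6.2]. The unique minimizer is the probability measure $\mu$ for which $\Psi(\xi)-\int\log|\xi-y|\,d\mu(y)$ is constant on the support of $\mu$ and no smaller elsewhere.

For $\mu=\mu_{1-\tau}+\mu_\tau$, formula (3.2) shows that this function equals $U_{1-\tau}-\ell_{1-\tau}-\ell_\tau$, which has the required property. Hence the exceptional set $\mathcal X$ satisfies $\Pi(\mathcal X)\le e^{-\eta N^2}$. Apply (6.2) with $\mathcal E=\{\|D\|<3N\}$.

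(3) Under $p$, the entries of $B$ are independent Gaussians with variance $1/4$. By Theorem 4.2, the probability that $\mathcal A\in\Omega$ and (3) fails is at most

$$2^{-nm/2}\int_{\text{(3) fails}}(N+\|B\|)^{cN}p\,dW .$$

The Cauchy–Schwarz inequality and the chi-square tail bound show that the integral is at most $e^{-\eta N^2}$. □

**Remark 6.2** Matrices with overlapping spectra and real eigenvalues are easy to construct, since a sufficiently small $B$ keeps simple eigenvalues real. Item (3) shows that the typical ones are not of this kind. Conditioning on a real spectrum only halves $\|B\|_F^2$.

Item (1) is invariant under shifts and positive scalings. It therefore also holds for the uniform distribution on the part of the ball $\|\mathcal A-I\|<1$ that allows CG.

## 7 Concluding remarks

We have shown that, for GOE diagonal blocks, a real spectrum costs the factor $e^{-\|B\|_F^2}$, up to the error terms in Theorems 4.2 and 5.2. When the block sizes are proportional, the inner products $\mathcal M(\gamma)$ are available for only an exponentially small part of the matrices near the identity that allow CG. This does not limit their use in applications, where the blocks are highly structured and can be scaled separately. Moreover, the existence of an inner product does not by itself give a computable method.

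Two cases remain open. The error term in Corollary 5.3(2) hides the main term when $m=O(\log n)$. Also, our lower bound needs a small random perturbation of $B$, whereas the upper bound holds for every $B$. The case $n=m=1$ and Theorem 4.2 suggest the exact inequality $P(B)\le e^{-\|B\|_F^2}$, which we have not proved.

Finally, every $\mathcal A\in\Omega$ admits a positive definite matrix of the form $\mathcal Jq(\mathcal A)$ with a polynomial $q$. It would be of interest to find the least degree of $q$ for the typical matrix of Theorem 6.1.
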